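# Sharp Limits on Counting the Time Scales of H Theory from Independent Samples and from Their Correlation Spectrum

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how well the number $N$ of time scales of H theory can be inferred from $T$ independent return vectors. We assume that the universality class is known, that $N$ is of known order $n\to\infty$, and that the shape parameters lie in a known window $[B,\kappa B]$, with $\kappa>1$ fixed and $1\le B\le n$. The best worst-case relative error is then a staircase in $\log T/\log(nB)$, whose levels are errors of best approximation by polygamma functions. An exact count has a sharp threshold at $\log T\sim\gamma^{-1}\log n\,\log(nB)$, where $e^\gamma=(\sqrt\kappa+1)/(\sqrt\kappa-1)$. This exceeds every power of $n$, whereas the threshold is $(n^3B)^{1+o(1)}$ if all shape parameters are known to be equal. The lower bounds hold for every method and any number $p$ of assets, even if the volatilities are revealed. They are attained from the eigenvalues of the empirical correlation matrix alone when $p/T$ lies between a positive constant and one. We also give a two-scale and a three-scale model, with parameters near a recent fit to the S&P 500, for which every test on 1259 independent days errs with probability above 23% under one of the two.

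**Keywords:** Random Matrix Theory, Hierarchical Models, Eigenvalue Spectrum, Minimax Bounds, Stochastic Volatility

## I. Introduction

Much of the spectrum of an empirical correlation matrix can be noise. For stock returns of the 1990s, the bulk of the eigenvalues was found to follow the Marchenko–Pastur (MP) distribution [1,2]. A fluctuating volatility deforms this distribution in a computable way [3,4], so the bulk also carries information on the mechanism that generates the volatility.

H theory [5] models this mechanism as a cascade through $N$ time scales, each contributing an independent gamma or inverse-gamma factor. The integer $N$ is the main physical output of the theory, and it is chosen by comparing fits. De Moraes *et al.* found at least three scales in the S&P 500 over 2010–2024 [6]. In Ref. [7] they derived the eigenvalue distribution of the correlation matrix of independent return vectors with such a background. They selected $N=2$ for 2020–2025, using one shape parameter for all scales, and asked how $N$ changes over the years. Deep cascades all approach a lognormal law [5,6], so $N$ must eventually become hard to measure. We know of no earlier bound on the amount of data needed.

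The closest statistical problem is to estimate the number of trials of a binomial distribution with unknown success probability. There the summands are identical, and polynomial sample sizes suffice [8,9]. Counting the components of a mixture [10] is a different problem, since the scales of a cascade are convolved. Our use of the duality between moment matching and best approximation follows Lepski *et al.* [11] and, most closely, the work of Wu and Yang on support size [12]. Matching moments to make two sums of independent variables close appears in Ref. [13], and fitting a model through the MP equation appears in Ref. [14].

Here we find how far the determination of $N$ can be improved in the sampling model of Ref. [7]. Suppose that $N$ is of known large order $n$ and that the shape parameters lie in a fixed known window. We construct cascades with $n$ and $n+1$ scales that cannot be distinguished until $\log T$ reaches $\gamma^{-1}(\log n)^2$ to leading order, with $\gamma$ explicit. When $p\le T$ is proportional to $T$, an estimator based only on the eigenvalues succeeds above the same threshold. We also find the limiting optimal error for polynomial sample sizes, away from integer values of the relevant exponent.

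Section II recalls the model and collects basic estimates. Section III derives the bounds, which are stated as Theorems 1–3 in Sec. III E. Section IV treats the sample size of the S&P 500 data, and Secs. V and VI contain the discussion and conclusions. The longer proofs are in the appendices.

## II. H theory: brief review and setting

### A. The two universality classes

As in Ref. [7], the returns and their empirical correlation matrix are

$$
\mathbf r_t=\varepsilon_t^{1/2}\boldsymbol\eta_t,\qquad C=\frac1T\sum_{t=1}^T\mathbf r_t\mathbf r_t^\top,\qquad q=\frac pT. \tag{1}
$$

The $\boldsymbol\eta_t$ are standard Gaussian vectors in $\mathbb R^p$, the $\varepsilon_t$ are copies of a background variable $\varepsilon$, and all are independent. Let $Z_\alpha$ denote a gamma variable of shape $\alpha$ and unit scale. The Meijer $G$ densities of the theory are those of the following products of independent factors:

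$$
\varepsilon=\varepsilon_0\prod_{i=1}^N\frac{Z_{\beta_i}}{\beta_i}\quad\text{(Wishart)},\qquad
\varepsilon=\varepsilon_0\prod_{i=1}^N\frac{\beta_i}{Z_{\beta_i+1}}\quad\text{(inverse Wishart)}. \tag{2}
$$

We call $\alpha_i=\beta_i$, respectively $\alpha_i=\beta_i+1$, the *shapes*. The class is assumed known, and upper signs below refer to the Wishart class.

A scale whose shape tends to infinity is invisible, so some restriction is needed. Fix $\kappa>1$ and $L\ge\kappa^2$, and let $\mathcal H$ be the family of models with

$$
n\le N\le Ln,\qquad B\le\alpha_i\le\kappa B,\qquad \varepsilon_0>0. \tag{3}
$$

We let $n\to\infty$, with $B=B(n)\in[1,n]$ arbitrary. Constant $B$ describes scales of fixed strength, while $B=n$ keeps the variance of $\log\varepsilon$ of order one. Put

$$
\Lambda=nB,\qquad \ell=\sqrt\Lambda,\qquad \sigma=\sqrt{n/B},\qquad \gamma=\log\frac{\sqrt\kappa+1}{\sqrt\kappa-1}. \tag{4}
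$$

Then $\sigma\ge1$, $\ell=B\sigma$, $\ell\sigma=n$ and $\ell\le n\le\ell^2$.

Whenever eigenvalues are used, we assume $q_0\le q\le1$ for a fixed $q_0>0$. The letter $A$ denotes constants depending only on $\kappa,L,q_0$, and $A_m$ denotes quantities of the form $(2m)^{Am}$. Both may change from line to line. The integers $k,m\ge1$ are always $O(\log n)$, and $n$ is large. We write $\Lambda^{o(m)}$ for a factor whose logarithm is $o(m\log\Lambda)$, uniformly over $\mathcal H$. For example, $A_m=\Lambda^{o(m)}$.

### B. Cumulants of the background

Let $W=\pm\sigma^{-1}\log\varepsilon$. Its density $h$ is a convolution of log-concave densities and so is log-concave. Write $K(s)=\log\langle e^{sW}\rangle$ and $c_j=K^{(j)}(0)$. The mean $c_1$ can be set freely through $\varepsilon_0$. For $j\ge2$,

$$
K^{(j)}(s)=\sigma^{-j}\sum_{i=1}^N\psi^{(j-1)}\!\left(\alpha_i+\frac s\sigma\right),\qquad
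\psi^{(j-1)}(z)=\sum_{l\ge0}\frac{(-1)^j(j-1)!}{(z+l)^{j}}. \tag{5}
$$

If $\operatorname{Re}s\ge-\ell/2$, then $|\alpha_i+l+s/\sigma|\ge(B+l)/2$. Also $\sum_l(B+l)^{-j}\le2B^{1-j}$ and $\psi'(x)>1/x$. For such $s$, and for real $|\theta|\le\ell/2$, it follows that

$$
|K^{(j)}(s)|\le2L\,2^j(j-1)!\,\ell^{2-j},\qquad \frac1{2\kappa}\le K''(\theta)\le8L. \tag{6}
$$

The product formula for the gamma function gives

$$
-2\log\left|\frac{\Gamma(x+iy)}{\Gamma(x)}\right|=\sum_{l\ge0}\log\left(1+\frac{y^2}{(x+l)^2}\right)\ge\int_x^\infty\frac{y^2\,dt}{(t+|y|)^2}=\frac{y^2}{x+|y|}.
$$

Therefore, for real $|\theta|\le\ell/2$,

$$
|e^{K(\theta+i\xi)}|\le e^{K(\theta)-\Omega(\xi)},\qquad \Omega(\xi)=\frac{\xi^2}{4\kappa+2|\xi|/\ell}. \tag{7}
$$

We have $\Omega(\xi)\ge(|\xi|-1)/(4\kappa+2)$. For $0\le y\le\ell/8$ we also have $y|\xi|\le\Omega(\xi)/2+16\kappa y^2$, as is seen by separating the cases $|\xi|\ge16\kappa y$ and $|\xi|<16\kappa y$. Hence

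$$
\int(1+|\xi|)^{m+3}e^{y|\xi|-\Omega(\xi)}d\xi\le A_m\,e^{16\kappa y^2}. \tag{8}
$$

Quantities belonging to a second model carry an asterisk. We call two models of $\mathcal H$ *$(\delta,m)$-close* if

$$
|K(s)-K^*(s)|\le\delta\,|s|\,(2+2|s|)^{m+2}\qquad\text{for }\operatorname{Re}s\ge-\ell/2. \tag{9}
$$

By Taylor's theorem and Eq. (6), this always holds with

$$
\delta=d_m+4L\ell^{-m},\qquad d_m=\max_{1\le j\le m+1}|c_j-c_j^*|. \tag{10}
$$

Now invert the Laplace transform along $\operatorname{Re}s=\theta$, and use Eqs. (7)–(9) with $|e^z-e^{z'}|\le|z-z'|\max(|e^z|,|e^{z'}|)$. For $(\delta,m)$-close models and real $|\theta|\le\ell/2$, this gives

$$
|h(u)-h^*(u)|\le A_m\,\delta\,(1+|\theta|)^{m+3}\,e^{\max(K(\theta),K^*(\theta))-\theta u}. \tag{11}
$$

## III. Resolution of the number of time scales

By Eq. (6), $c_{j+1}$ has size at most of order $\Lambda^{-(j-1)/2}$. A sample with $\Lambda^{k-1}\ll T\ll\Lambda^k$ should thus reveal the sums $\sum_i\psi^{(j)}(\alpha_i)$ for $j\le k$ and no others. We first find what these sums say about $N=\sum_i1$. We then prove that they describe the information in the data.

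### A. Approximation by polygamma functions

Let $\mathcal V_k$ be the span of $\psi',\dots,\psi^{(k)}$. Recall that

$$
\psi^{(j)}(x)=(-1)^{j-1}\int_0^\infty u^{j-1}w(u)e^{-xu}du,\qquad w(u)=\frac u{1-e^{-u}}. \tag{12}
$$

A Laplace transform has no more zeros than its integrand has sign changes. A nontrivial combination of $k$ consecutive polygamma functions therefore has at most $k-1$ positive zeros. Define

$$
E_k=\min_{F\in\mathcal V_k}\ \max_{B\le x\le\kappa B}|1-F(x)|, \tag{13}
$$

and write the minimizer as $F_k=\sum_{j=1}^ka_jB^j\psi^{(j)}$.

By Chebyshev's alternation theorem, $1-F_k$ takes the values $\pm E_k$ alternately at $k+1$ points. These points carry a signed measure $\nu$ that annihilates $\mathcal V_k$, and its weights alternate in sign. We normalize $\nu$ to total variation one and choose its sign so that its total mass is $\int(1-F_k)\,d\nu=E_k$.

**Lemma 1.** *If $G\in1+\mathcal V_k$ vanishes at distinct points $x_1,\dots,x_k>0$, then for all $x>0$*

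$$
\prod_{i=1}^k\left|1-\frac{x_i}x\right|\le|G(x)|\le\left(1+\sum_{i=1}^k\frac{x_i}x\right)\prod_{i=1}^k\left|1-\frac{x_i}x\right|. \tag{14}
$$

The proof is in Appendix A. The product in Eq. (14) is a polynomial of degree $k$ in $1/x$ with constant term one. The least maximum of such a polynomial on $[1/(\kappa B),1/B]$ is $1/\cosh k\gamma$, attained by a Chebyshev polynomial. Apply the left inequality at the $k$ zeros of $1-F_k$, and the right one at the Chebyshev nodes. For every $B$ we obtain

$$
\frac1{\cosh k\gamma}\le E_k\le\frac{1+\kappa k}{\cosh k\gamma}. \tag{15}
$$

As $B\to\infty$, $B^j\psi^{(j)}(Bx)$ tends uniformly on $[1,\kappa]$ to a nonzero multiple of $x^{-j}$. Hence $E_k\to1/\cosh k\gamma$ for fixed $k$. Also, $\psi'(B)\le\kappa^2\psi'(\kappa B)$ implies $E_k\le E_1\le(\kappa^2-1)/(\kappa^2+1)$.

By Eq. (5), $F_k$ turns cumulants into an approximate count:

$$
\sum_iF_k(\alpha_i)=n\sum_{j=1}^ka_j\ell^{j-1}c_{j+1},\qquad \Big|\sum_iF_k(\alpha_i)-N\Big|\le E_kN. \tag{16}
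$$

Appendix B shows that $\sum_j|a_j|\le A_k$.

### B. Cascades of different depths with equal cumulants

If cascades with $N$ and $N+D$ shapes in $[B,\kappa B]$ share $c_2,\dots,c_{k+1}$, then Eq. (16) forces $D\le E_k(2N+D)$. This condition is almost sufficient.

**Lemma 2.** *Let $N$ and $D$ be positive integers with*

$$
D\le E_k\,(2N+D-2k-3). \tag{17}
$$

*There are lists of $N$ and $N+D$ shapes in $[B,\kappa B]$ whose sums $\sum_i\psi^{(j)}(\alpha_i)$ agree exactly for $j=1,\dots,k$.*

*Proof.* We turn $\nu$ into a measure with integer weights. Put $S(x)=(D/E_k)\,\nu((-\infty,x])$. This step function goes from $0$ to $D$, with $k+1$ jumps and total variation $D/E_k$. Its fractional part $\{S\}$ vanishes outside $[B,\kappa B)$.

We replace $\{S\}$ by an indicator, using an argument from the Markov moment problem [15]. As $\chi$ ranges over the measurable functions $[B,\kappa B]\to[0,1]$, the vectors $(\int\chi\,\psi^{(j)})_{j=2}^{k+2}$ fill a compact convex set. Among those whose first $k$ coordinates agree with those of $\{S\}$, choose the one with the largest last coordinate.

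This is a boundary point. The corresponding $\chi$ therefore maximizes $\int\chi P$ for some nontrivial combination $P$ of $\psi^{(2)},\dots,\psi^{(k+2)}$. Since $P$ has at most $k$ zeros, $\chi$ is almost everywhere the indicator of $\{P>0\}$. Extended by zero and taken right-continuous, it has at most $k+2$ jumps.

The function $\tilde S=\lfloor S\rfloor+\chi$ is integer valued and goes from $0$ to $D$. Its variation is at most $D/E_k+(k+1)+(k+2)\le2N+D$. For $1\le j\le k$, integration by parts gives

$$
\int\psi^{(j)}d\tilde S=\int\psi^{(j)}dS-\int(\chi-\{S\})\,\psi^{(j+1)}dx=0.
$$

List the downward jumps and the upward jumps of $\tilde S$ with multiplicity. The two lists have lengths $N_0\le N$ and $N_0+D$, and their sums agree. Append $N-N_0$ copies of $B$ to each. ∎

### C. Indistinguishable backgrounds

Let $\mathrm{TV}$ be the total variation distance between the laws of the complete record $(\varepsilon_t,\mathbf r_t)_{t\le T}$ under two models.

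**Lemma 3.** *If the models are $(\delta,m)$-close with $\ell^{-m}\le\delta\le\ell^{-m/2}$, then for every $p$*

$$
\mathrm{TV}^2\le T\,\delta^2\,\Lambda^{o(m)}. \tag{18}
$$

*Proof.* Given the $\varepsilon_t$, the returns have the same law in both models. By subadditivity of the squared Hellinger distance, $\mathrm{TV}^2\le T\int(\sqrt h-\sqrt{h^*})^2$.

Shift $W$ and $W^*$ by the same amount so that $c_1=0$, and put $U=m\log^2\Lambda=\Lambda^{o(1)}$. For real $|\theta|\le U$, Eq. (9) gives $|K(\theta)-K^*(\theta)|\le1$. By Eq. (6), each $u$ with $|u|\le U/(2\kappa)$ equals $K'(\theta)$ for some such $\theta$.

The tilted density $v\mapsto e^{\theta v-K(\theta)}h(v)$ is log-concave, with mean $u$ and variance at most $8L$. A log-concave density of unit variance is at least $1/8$ at its mean [16, Lemma 5.5]. Hence $h(u)\ge e^{K(\theta)-\theta u}/A$, and Eq. (11) yields

$$
|h^*(u)/h(u)-1|\le A_m\delta(1+U)^{m+3}=\delta\Lambda^{o(m)}.
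$$

Since $(\sqrt h-\sqrt{h^*})^2\le h\,(h^*/h-1)^2$, these $u$ contribute at most $\delta^2\Lambda^{o(m)}$ to the integral.

Both $K(\pm1)$ and $K^*(\pm1)$ are at most $4L+1$. The remaining $u$ therefore have mass at most $Ae^{-U/(2\kappa)}\le\Lambda^{-m}\le\delta^2$ under either density. ∎

### D. Estimation from the eigenvalue spectrum

Define

$$
\Phi(v)=\left\langle\frac{v\varepsilon}{1+v\varepsilon}\right\rangle,\qquad g(x)=\frac1p\operatorname{Tr}(C+x)^{-1}.
$$

On the negative real axis, the resolvent equation of Ref. [7] reads $\Phi(qg)=q(1-xg)$ in the limit of large matrices. We use it at finite size to estimate $\Phi$.

Since $p\le T$, the matrix $C$ is almost surely invertible, and $xg(x)$ increases from $0$ to $1$. Let $x_0g(x_0)=1/2$ and $v_0=qg(x_0)$. The relation

$$
\hat\Phi(qg(x))=q\,[1-xg(x)],\qquad x\ge x_0, \tag{19}
$$

defines $\hat\Phi$ on $(0,v_0]$ from the eigenvalues alone, and $\hat\Phi(v_0)=q/2$.

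**Lemma 4.** *For every law of $\varepsilon>0$ and all $p\le T$,*

$$
\Big\langle\sup_{0<v\le v_0}|\hat\Phi(v)-\Phi(v)|\Big\rangle\le\frac{10}{\sqrt p}. \tag{20}
$$

*Proof.* Put $\varphi(z)=z/(1+z)$, $C_t=C-\mathbf r_t\mathbf r_t^\top/T$ and $y_t=\boldsymbol\eta_t^\top(C_t+x)^{-1}\boldsymbol\eta_t/T$. With $v=qg(x)$, the Sherman–Morrison formula gives $\hat\Phi(v)=T^{-1}\sum_t\varphi(\varepsilon_ty_t)$. For $x\ge x_0$ we have $xg(x)\ge1/2$, so

$$
|\varphi(\varepsilon_ty_t)-\varphi(\varepsilon_tv)|\le\frac{|y_t-v|}v\le\frac2p\left(1+\Big|\sum_{i=1}^p\frac{x\,(z_i^2-1)}{\lambda_i+x}\Big|\right).
$$

Here $\lambda_1\le\dots\le\lambda_p$ are the eigenvalues of $C_t$, and the $z_i$ are the coordinates of $\boldsymbol\eta_t$ in its eigenbasis. They are independent standard Gaussians. The term $1$ bounds $x\,|\operatorname{Tr}(C_t+x)^{-1}-\operatorname{Tr}(C+x)^{-1}|$, by interlacing.

The weights $x/(\lambda_i+x)$ lie in $[0,1]$ and decrease with $i$. Summation by parts bounds the sum, for all $x$ at once, by $\max_j|\sum_{i\le j}(z_i^2-1)|$. By Doob's inequality this has mean at most $2\sqrt{2p}$.

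Finally, $\sup_v|T^{-1}\sum_t\varphi(\varepsilon_tv)-\Phi(v)|$ is at most the Kolmogorov distance between the empirical and true laws of $\varepsilon$. That distance exceeds $z$ with probability at most $2e^{-2Tz^2}$ [17], so its mean is below $2/\sqrt T$. Adding the bounds proves Eq. (20). ∎

The spectrum gives $\Phi$ on only part of its domain. The next lemma, proved in Appendix B, shows that little is lost.

**Lemma 5.** *Suppose that two models of $\mathcal H$ satisfy $|\Phi-\Phi^*|\le\zeta$ on $(0,v_0]$, and that $\Phi(v_0)$ and $\Phi^*(v_0)$ lie in $[q_0/4,3/4]$. Then*

$$
d_m\le e^{Am\log^2(2m)}\,(\zeta+\ell^{-m}). \tag{21}
$$

The *spectral estimator* of order $k$ is defined as follows. Choose a model of $\mathcal H$ whose function $\Phi^*$ minimizes, to within $p^{-1/2}$, the uniform distance to $\hat\Phi$ on $(0,v_0]$. A countable dense set of candidates suffices. Then report $\hat N=\sum_iF_k(\alpha_i^*)$, which lies in $[0,2Ln]$.

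Suppose that $T$ is at least a fixed positive power of $n$. By Lemma 4 and Markov's inequality, the true and fitted models satisfy the hypotheses of Lemma 5 with $\zeta=T^{-1/2}\log n$, except with probability $O(1/\log n)$. Outside this event, Eqs. (16) and (21) with $m=2k$ give

$$
|\hat N-N|\le E_kN+n\,\Lambda^{(k-1)/2+o(k)}\left(T^{-1/2}+\Lambda^{-k}\right). \tag{22}
$$

### E. Main results

The following theorems concern the model (1)–(3), in either class, as $n\to\infty$ with $1\le B\le n$. Each part (a) holds for any $p$ and for the complete record $(\varepsilon_t,\mathbf r_t)_{t\le T}$. Each part (b) uses only the eigenvalues of $C$, with $q_0\le p/T\le1$.

**Theorem 1 (relative error).** *Fix $k\ge1$ and let $\log T/\log(nB)\to\tau\in(k-1,k)$.*

*(a) Every estimator satisfies $\sup_{\mathcal H}\langle|\hat N-N|\rangle/N\ge E_k-o(1)$.*

*(b) The spectral estimator of order $k$ satisfies $\sup_{\mathcal H}\langle|\hat N-N|\rangle/N\le E_k+o(1)$.*

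*The level $E_k$ obeys Eq. (15), and it tends to $1/\cosh k\gamma$ if $B\to\infty$.*

*Proof.* Apply Lemma 2 with $N=n$ and $D=\lfloor E_k(2n-2k-3)/(1-E_k)\rfloor$. Both models belong to $\mathcal H$, because $n+D\le n(1+E_k)/(1-E_k)\le\kappa^2n$. Choose $\varepsilon_0^*$ so that $c_1=c_1^*$. Then $d_k=0$, and Eqs. (10) and (18) give $\mathrm{TV}^2\le\Lambda^{\tau-k+o(1)}\to0$.

The mean absolute errors of any estimator under the two models add up to at least $D(1-\mathrm{TV})$. One of the two relative errors is therefore at least $D(1-\mathrm{TV})/(2n+D)=E_k-o(1)$.

For (b), the last term of Eq. (22) is $o(n)$ because $\tau>k-1$. The exceptional event contributes $o(1)$ because $\hat N/N$ is bounded. ∎

**Theorem 2 (exact count).** *Fix $\mu\in(0,1)$ and define $T_c$ by*

$$
\log T_c=\frac{\log n\,\log(nB)}{\gamma}. \tag{23}
$$

*(a) If $T\le T_c^{1-\mu}$, then $\mathcal H$ contains models with $n$ and $n+1$ scales for which $\mathrm{TV}\to0$.*

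*(b) If $T\ge T_c^{1+\mu}$, then a rounded spectral estimator equals $N$ with probability tending to one, uniformly over $\mathcal H$.*

*Proof.* For (a), take $k=\lfloor(1-\mu/2)\gamma^{-1}\log n\rfloor$. By Eq. (15), $E_k\ge n^{-1+\mu/2}$, so Lemma 2 applies with $N=n$ and $D=1$. After matching $c_1$, Eq. (18) gives

$$
\mathrm{TV}^2\le T\Lambda^{-k+o(k)}\le T_c^{-\mu/2+o(1)}\to0.
$$

For (b), take $k=\lceil(1+\mu/2)\gamma^{-1}\log n\rceil$. By Eq. (15), $E_kN\le2L(1+\kappa k)n^{-\mu/2}\to0$. Since $n=T_c^{o(1)}$ and $\Lambda^k=T_c^{1+\mu/2+o(1)}$, the last term of Eq. (22) is at most $T_c^{-\mu/4+o(1)}$. Thus $|\hat N-N|<1/2$ outside the exceptional event. ∎

**Theorem 3 (equal shapes).** *Restrict $\mathcal H$ to the models with $\alpha_1=\dots=\alpha_N$. Then both parts of Theorem 2 hold with $T_c=n^3B$. In (b), the estimator is the number $N^*$ of scales of the model fitted within this subfamily.*

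*Proof.* For (a), take $n$ shapes equal to $B$ and $n+1$ shapes equal to $\alpha^*$, where $(n+1)\psi'(\alpha^*)=n\psi'(B)$. Then $c_2=c_2^*$, and we also match $c_1$. By Eq. (12), $x\psi'(x)$ decreases, so $B\le\alpha^*\le B(1+1/n)$.

By Eq. (5), the third derivatives of $K$ and $K^*$ differ by at most $A\sigma^{-3}B^{-2}=A/(n\ell)$ on $\operatorname{Re}s\ge-\ell/2$. The models are thus $(A/(n\ell),3)$-close. Lemma 3 gives $\mathrm{TV}^2\le T(n^3B)^{-1+o(1)}\to0$.

For (b), write the common shape as $Bx$, with $x\in[1,\kappa]$. By Eqs. (5) and (12), $\ell|c_3|/c_2$ is the mean of the density proportional to $w(u/B)e^{-xu}$. The derivative of this mean in $x$ is minus the variance. Since $1\le w(u/B)\le1+u$, the density is bounded by $\kappa$, so its variance is at least $1/(12\kappa^2)$. With Eq. (6), this gives $|x-x^*|\le A\ell d_4$.

Now $N=nc_2/[B\psi'(Bx)]$. The denominator is at least $1/\kappa$ and is Lipschitz in $x$, uniformly in $B$. By Lemmas 4 and 5, with probability tending to one,

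$$
|N-N^*|\le An\ell\,d_4\le An\ell\,(T^{-1/2}\log n+\ell^{-4})\to0.\qquad∎
$$

## IV. Application to financial data

The theorems are asymptotic, so we add an explicit example at the size used in Ref. [7]. That work has $T=1259$ and selects the Wishart class with $N=2$, quoting $\beta=9.34$ and $\beta=9.57$ for the background. Consider the Wishart models

$$
\boldsymbol\beta=(9.25,\ 9.75),\qquad \boldsymbol\beta^*=(41/3,\ 14,\ 43/3).
$$

Apply Gauss's multiplication formula to their Mellin transforms. It shows that $\varepsilon$ is distributed as a multiple of $Z_a^2$ and $\varepsilon^*$ as a multiple of $Z_b^3$, with $a=18.5$ and $b=41$. The Kullback–Leibler divergence of the first law from the second is then elementary. Its minimum over $\varepsilon_0^*$ is

$$
\mathrm{KL}=\log\frac{3\,\Gamma(b)}{2\,\Gamma(a)}+\Big(a-\frac{2b}3\Big)\psi(a)+b-a+b\log\frac{\Gamma(a+2/3)}{b\,\Gamma(a)}. \tag{24}
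$$

Stirling's series gives $\mathrm{KL}=5.01\ldots\times10^{-4}<5.1\times10^{-4}$.

The divergence for the complete record is $T\cdot\mathrm{KL}$, whatever $p$ is. Suppose that a test errs with probability at most $P_e<1/2$ under each model. The data-processing inequality then requires

$$
T\cdot\mathrm{KL}\ge(1-2P_e)\log\frac{1-P_e}{P_e}. \tag{25}
$$

For $T=1259$ the left side is below $0.643$, while for $P_e=0.23$ the right side exceeds $0.652$. Every test therefore errs with probability above 23% under one of the two models. An error of 5% requires $T>5190$, which is more than twenty years of trading days.

## V. Discussion

### A. The role of equal shape parameters

Setting all $\beta_i$ equal is a strong assumption when the aim is to count scales. For constant $B$ it gives a threshold of $n^{3+o(1)}$ observations. If the shapes may differ by any fixed factor $\kappa>1$, no power of $n$ suffices in the worst case.

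Improvement also comes in steps. Take $\kappa=4$ and $B=n$, so that $\gamma=\log3$. The limiting optimal error is 60% while $\log T/\log n<2$. It falls to about 22%, 7.4% and 2.5% as this ratio passes 2, 4 and 6.

### B. The role of the assets and of time ordering

In the model (1), all assets share one value of the background on each day. The $pT$ aggregated returns thus contain only $T$ draws of $\varepsilon$. In fact two assets suffice for the upper bounds. One has $\Phi(v)=1-\langle e^{-v(r_1^2+r_2^2)/2}\rangle$, and the corresponding empirical average can replace Eq. (19), with $v_0$ the point where it equals $1/2$.

Our results concern the independent sampling from which the eigenvalue distribution of Ref. [7] is derived. They do not show that $N=2$ is wrong for the S&P 500. Real volatilities persist in time, and the moving windows of Ref. [7] use that persistence. The bounds show that a substantially better count must draw on structure absent from Eq. (1), such as temporal correlations, or on further prior knowledge.

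## VI. Conclusions

For independent samples, a known class, and the parameter ranges (3) with $n\to\infty$, we have obtained matching lower and upper bounds on the inference of the number of scales in H theory. The optimal relative error follows the staircase $E_k$, and an exact count has the threshold (23). When $q_0\le p/T\le1$, the eigenvalues of the correlation matrix attain both limits. The spectral approach of Ref. [7] can therefore be made optimal in these two senses.

We have not determined the behavior at integer values of $\tau$, nor the computational cost of the fit. It would also be of interest to find how much the limits change when the dynamics of the background is observed.

## Appendix A: Derivation of the interpolation inequality

We prove Lemma 1. Let $\omega$ be a positive weight of at most polynomial growth, and let $\mathcal V(\omega)$ consist of the Laplace transforms of $Q\omega$ with $\deg Q<k$. Let $G_\omega$ be the unique function in $1+\mathcal V(\omega)$ that vanishes at $x_1<\dots<x_k$. By Eq. (12), the function in the lemma is $G_w$. The weights $\omega=1$ and $\omega=u$ give, respectively,

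$$
\prod_i(1-x_i/x)\qquad\text{and}\qquad\Big(1+\sum_ix_i/x\Big)\prod_i(1-x_i/x).
$$

Both $w(u)$ and $u/w(u)$ increase. It therefore suffices to prove that $|G_{\omega_1}|\le|G_{\omega_2}|$ whenever $\omega_2/\omega_1$ increases.

*Step 1: exponential sums.* For $\mathbf u$ in the chamber $0<u_1<\dots<u_k$, let $G_{\mathbf u}(x)=1+\sum_lb_le^{-xu_l}$ vanish at the $x_i$. By Descartes' rule, these zeros are simple, there are no others, and $b_l$ has sign $(-1)^l$. Thus $G_{\mathbf u}(x)$ has the sign of $\prod_i(x-x_i)$.

Increase one coordinate $u_l$ slightly to obtain $\mathbf u'$. The difference $G_{\mathbf u'}-G_{\mathbf u}$ has $k+1$ terms and $k$ zeros, so its coefficients alternate. Its $l$th coefficient is $-b_l$, so its first coefficient is positive. The difference therefore also has the sign of $\prod_i(x-x_i)$. Since the chamber is convex, $|G_{\mathbf u}(x)|$ is increasing in $\mathbf u$. This step is the Pinkus–Smith comparison argument [18].

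*Step 2: averaging.* Put $\mathcal D(\mathbf u)=\det[e^{-x_iu_l}]$, which has a constant nonzero sign on the chamber, and $V(\mathbf u)=\prod_{i<j}(u_j-u_i)$. Let $\pi_\omega$ be the probability density on the chamber proportional to $|\mathcal D|\,V\prod_l\omega(u_l)$. We claim that

$$
G_\omega(x)=\int G_{\mathbf u}(x)\,\pi_\omega(\mathbf u)\,d\mathbf u. \tag{A1}
$$

The product $\mathcal DVG_{\mathbf u}$ is symmetric in $\mathbf u$, so the integral can be extended to the positive orthant. By Cramer's rule, $\mathcal Db_l$ does not depend on $u_l$, and it decays exponentially in the other variables. Integrating those out leaves $e^{-xu_l}\omega(u_l)$ times a polynomial of degree less than $k$ in $u_l$.

The right side of Eq. (A1) thus lies in $1+\mathcal V(\omega)$. It vanishes at the $x_i$, which proves the claim. The sign of $G_{\mathbf u}(x)$ does not depend on $\mathbf u$, so Eq. (A1) also holds for absolute values.

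*Step 3: positive correlation.* Fix $i<j$ and a small $t>0$, and label the numbers $u_i<u_i+t<u_j<u_j+t$ by $1,2,3,4$. Let $[ab]$ be the value of $|\mathcal D|$ when $u_i,u_j$ are replaced by the numbers labeled $a,b$. All minors with increasing arguments have the same sign, so the Plücker relation gives

$$
[13][24]=[12][34]+[14][23]\ge[14][23].
$$

(See Ref. [19] for related inequalities.) Hence the mixed second derivatives of $\log|\mathcal D|$ are nonnegative, as are those of $\log V$.

The chamber is convex and closed under the coordinatewise maximum $\vee$ and minimum $\wedge$. Integrating over the parallelogram with vertices $\mathbf u\wedge\mathbf u'$, $\mathbf u$, $\mathbf u'$ and $\mathbf u\vee\mathbf u'$ gives

$$
\pi_\omega(\mathbf u\vee\mathbf u')\,\pi_\omega(\mathbf u\wedge\mathbf u')\ge\pi_\omega(\mathbf u)\,\pi_\omega(\mathbf u').
$$

The FKG inequality [20] states that, under such a density, nonnegative increasing functions are nonnegatively correlated. Apply it under $\pi_{\omega_1}$ to $|G_{\mathbf u}(x)|$ and $\prod_l(\omega_2/\omega_1)(u_l)$. By Eq. (A1), the result is $|G_{\omega_2}(x)|\ge|G_{\omega_1}(x)|$. ∎

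## Appendix B: Derivation of the stability estimates

Let $\mathcal E_S$ be the filled ellipse with foci $\pm1$ and semiaxes $(S\pm1/S)/2$. Suppose that $\phi$ is analytic on $\mathcal E_S$ and that $1<S'<S$. Hadamard's three-circles theorem, applied to $\phi((z+1/z)/2)$, gives

$$
\max_{\mathcal E_{S'}}|\phi|\le\Big(\max_{[-1,1]}|\phi|\Big)^{\vartheta}\Big(\max_{\mathcal E_S}|\phi|\Big)^{1-\vartheta},\qquad\vartheta=\frac{\log(S/S')}{\log S}. \tag{B1}
$$

### 1. The coefficients of $F_k$

Put $\|a\|=\sum_j|a_j|$ and $Q(u)=\sum_j(-1)^{j-1}a_ju^{j-1}$. By Eq. (12),

$$
\phi(x):=F_k(Bx)=\int_0^\infty Q(u)\,w(u/B)\,e^{-xu}du,\qquad1\le w(u/B)\le1+u.
$$

Applying $Q(-d/dx)$ to $\phi$ at $x=1$ produces

$$
\int_0^\infty Q(u)^2\,w(u/B)\,e^{-u}du\ge e^{-1}\int_0^1Q^2\ge A^{-k}\|a\|^2.
$$

The last step follows by expanding $Q$ in Legendre polynomials, whose coefficients grow at most exponentially. Hence $\max_{j<k}|\phi^{(j)}(1)|\ge A^{-k}\|a\|$.

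On the other hand, $|\phi|\le2$ on $[1,\kappa]$, and $|\phi|\le A_k\|a\|$ on $\operatorname{Re}x\ge1/2$. Use Eq. (B1) with $\vartheta=1/2$, after moving the foci to $1$ and $\kappa$. It gives $|\phi|\le A_k\|a\|^{1/2}$ on a fixed disk around $1$. Cauchy's estimate then yields $\|a\|\le A_k\|a\|^{1/2}$, so $\|a\|\le A_k$. ∎

### 2. Proof of Lemma 5

Write $d=d_m$. We may assume that $d\ge4L\ell^{-m}$, so that the models are $(2d,m)$-close. Rescale both backgrounds by a common factor so that $v_0=e^\sigma$. This does not change $d$.

Let $Y$ be an independent standard logistic variable. Then $u\mapsto\Phi(e^{\sigma u})$ is the distribution function of $Y/\sigma\mp W$. This variable has variance at most $A$, and the probability that it is at most $1$ lies in $[q_0/4,3/4]$. Chebyshev's inequality gives $|c_1|\le A$, and likewise $|c_1^*|\le A$. By Eq. (6), there is a constant $M_0\ge1$ such that $K(\theta)$ and $K^*(\theta)$ are at most $M_0(1+\theta^2)$ for real $|\theta|\le\ell/2$.

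*Step 1: from cumulants to densities.* On a disk of fixed radius at most one around $s=0$, Eq. (6) gives $|K|,|K^*|\le1/4$. There $|K-K^*|\le2|e^K-e^{K^*}|$. Cauchy's estimate therefore gives

$$
d\le A_m\int e^{|u|}\,|h(u)-h^*(u)|\,du. \tag{B2}
$$

Let $8M_0\le R\le\ell$. For $|u|\ge R$, use Eq. (11) with $\theta=\operatorname{sgn}(u)R/(2M_0)$ to get

$$
|h(u)-h^*(u)|\le A_m\,d\,(1+R)^{m+3}e^{-R|u|/(4M_0)}.
$$

These $u$ contribute at most $A_md(1+R)^{m+3}e^{-R^2/(8M_0)}$ to the right side of Eq. (B2). Take $R=M_1\sqrt{m\log(2m)}$, with $M_1$ a sufficiently large constant. Then $R=o(\ell)$, and the contribution is at most $d/2$. Since $e^R\le A_m$, we obtain

$$
d\le A_m\max_{|u|\le R}|h(u)-h^*(u)|. \tag{B3}
$$

*Step 2: from densities to $\Phi$.* Put $\Delta(u)=\Phi(e^{\sigma u})-\Phi^*(e^{\sigma u})$. Fourier inversion gives

$$
\Delta(u)=\frac1{2\pi}\int\frac{\pi\xi/\sigma}{\sinh(\pi\xi/\sigma)}\;\frac{e^{K(\mp i\xi)}-e^{K^*(\mp i\xi)}}{-i\xi}\;e^{-i\xi u}\,d\xi.
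$$

By Eqs. (7)–(9), this function extends analytically to $|\operatorname{Im}u|<\ell/8$, where

$$
|\Delta(u)|\le A_m\,d\,e^{16\kappa(\operatorname{Im}u)^2}. \tag{B4}
$$

For real $u$, average $\Delta'$ over the segment from $u-i\pi/\sigma$ to $u+i\pi/\sigma$. This cancels the first factor in the Fourier integral and leaves $(h-h^*)(\mp u)$. Since $\sigma\ge1$, Cauchy's estimate and Eq. (B3) imply

$$
d\le A_m\max_{|z|\le R+5}|\Delta(z)|. \tag{B5}
$$

*Step 3: continuation.* The disk in Eq. (B5) lies inside $\mathcal E_{4R}$. On $\mathcal E_{8R}$, Eq. (B4) gives $|\Delta|\le A_md$, because $R^2=M_1^2m\log(2m)$. On $[-1,1]$ we have $|\Delta|\le\zeta$ by hypothesis. Equations (B1) and (B5) give

$$
d\le A_m\,\zeta^\vartheta d^{1-\vartheta},\qquad \frac1\vartheta=\log_2(8R)\le A\log(2m).
$$

Thus $d\le A_m^{1/\vartheta}\zeta\le e^{Am\log^2(2m)}\zeta$. ∎
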